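\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Blind Dynamical Sampling of Tensor-Valued Systems\\ at a Near-Optimal Space--Time Tradeoff}
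\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $m\times p\times n$ tensor that evolves under the t-product and is observed on a fixed set of entries, when neither the initial state nor the system operator is known. Suppose that no eigenvalue is shared by more than $d$ Fourier-domain frontal slices of the operator. We prove that $T$ snapshots on a Bernoulli mask of rate $\alpha\gtrsim m/T+d/n$, up to logarithmic factors, determine the entire trajectory. They also determine the operator whenever the fully observed trajectory would. One mask serves all such operators and all states at once. No diagonalizability, incoherence, eigenvalue separation or genericity is assumed.

The result is deterministic at its core: every mask whose tubes satisfy the usual $\ell^1$--$\ell^2$ inequality of compressed sensing has this property. Conversely, both terms in the rate are necessary for every mask, and Szemer\'edi's theorem shows that some factor growing with $n$ cannot be avoided.

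Finally, we show that minimizing a Hankel tensor nuclear norm recovers the trajectory exactly and stably, again uniformly and without knowledge of the operator. Its sampling rate is governed by a finite-resolution version of the aggregated eigenvalue multiplicity. For spectra that are spread over a planar region, or spread over the unit circle and separated within each slice, it attains the rate above up to logarithms.
\end{abstract}

\section{Introduction}

A sensor network that monitors an ocean basin or a turbulent flow occupies few locations, but it can be read many times. \emph{Dynamical sampling} converts repeated readings into spatial resolution by using the law that governs the evolution \cite{LV,ADK,ACMT}. That law is rarely known in advance. It is usually fitted to densely measured training snapshots, which are exactly what a sparse network cannot supply.

We examine this difficulty for the t-product model of \cite{WCH,CHW}. A state $\Xcal\in\C^{m\times p\times n}$ and an operator $\Acal\in\C^{m\times m\times n}$ generate the trajectory
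\begin{equation}\label{eq:evol}
\Xcal_t=\Acal^t*\Xcal,\qquad t=0,1,2,\dots,
\end{equation}
and a fixed mask $\Omega\subseteq[m]\times[p]\times[n]$ provides the samples
\begin{equation}\label{eq:samples}
[\Xcal_t]_{i,j,k},\qquad (i,j,k)\in\Omega,\quad 0\le t<T.
\end{equation}
Chung, Huang and Wang \cite{CHW} showed that recovery of $\Xcal$ is controlled by the eigenvalues shared among the Fourier-domain frontal slices of $\Acal$. Their frame characterization and their random sampling theorem assume that $\Acal$ is known and that $T\ge|\Lambda|$, where $\Lambda$ is the set of distinct eigenvalues. Generically $|\Lambda|=mn$. The random guarantee concerns one operator, fixed before the mask is drawn, and depends on the incoherence of its eigenspaces. In their experiments on real data, the operator is learned from fully observed snapshots.

We ask whether the samples \eqref{eq:samples} alone determine both the state and the operator, and at what exchange rate between sensors and snapshots. Let $d(\Acal)$ be the largest number of Fourier-domain slices with a common eigenvalue. Our main result is that
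\begin{equation}\label{eq:law}
\alpha\ \approx\ \frac mT+\frac dn
\end{equation}
is, up to logarithmic factors, the necessary and sufficient sampling rate for one mask to distinguish all trajectories of all operators with $d(\Acal)\le d$. For instance, if $m$ and $p$ are fixed and the spectrum is simple, then one percent of the entries, read a polylogarithmic number of times, determine the trajectory for all time.

Two features of the problem rule out the usual arguments. The horizon is far below $|\Lambda|$, so the eigenvalues cannot be separated by inverting a Vandermonde matrix. Also, a competing operator may depend on the mask, and its eigenvalues and amplitudes may lie on arbitrarily many scales. Concentration for each fixed operator does not control such a family.

The analysis has three parts. We first prove that every nonzero trajectory with small eigenvalue multiplicities admits a short temporal filter whose output is nonzero and concentrated on few Fourier slices. A compressed sensing mask cannot miss such an output. The filter depends on the trajectory but is used only in the proof, which is why the operator need not be known. We then apply this to Bernoulli masks and prove lower bounds for arbitrary masks. Last, we analyze a convex reconstruction.

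\subsection{Related work}

\medskip\noindent
\textbf{Known operators and universal masks.}
Frame characterizations for a known matrix are given in \cite{ACMT}, and their t-product form in \cite{CHW}. The closest earlier result on masks that serve many operators is due to Tang \cite{TangU}. For $m=p=1$, a set of $d$ sensors works for every known convolution with largest eigenvalue multiplicity $d$ exactly when the corresponding rows of the Fourier matrix have full spark. The horizon there is $|\Lambda|$. That paper also notes that restricted isometries give random universal sets. It obtains shorter horizons for unions of sublattice cosets, under a bound on the multiplicities within each aliasing class.

\medskip\noindent
\textbf{Unknown operators.}
Aldroubi and Krishtal \cite{AK} recover the spectrum of an unknown convolution from samples on a sublattice, for almost every initial state. Prony-type methods also recover the filter and the state under structural or nondegeneracy assumptions \cite{TangS,BH}, and spectral recovery with outliers is treated in \cite{CHWY}. For an unstructured matrix, Gong \cite{Gong} shows that identification requires every coordinate to be observed on some trajectory. He proves generic local identifiability from a rank certificate, and global recovery when a basis of trajectories is fully observed. In \cite{KMT}, entries of the powers of a matrix are sampled at locations that change with time. We know of no earlier guarantee at the rate \eqref{eq:law} that covers all operators and states, even for $m=p=1$.

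\medskip\noindent
\textbf{Low-rank Hankel recovery.}
Hankel nuclear norm minimization is analyzed in \cite{CC}, and the tensor nuclear norm in \cite{ZA}. Chen, Gao and Wei \cite{CGW} use the unweighted objective of Section~\ref{sec:convex} to complete an array from randomly placed entries. With a fixed mask, most locations are never observed, so that sampling model does not apply.

\medskip\noindent
\textbf{Tools.}
Our condition on masks is the Kashin-type inequality of compressed sensing \cite{KT}, and random masks satisfy it by \cite{RV}. Lemma~\ref{lem:balance} is a one-sided form of the isotropic position of Barthe and Forster \cite{Barthe,Forster}, proved along the lines of \cite{BCCT}. Lemma~\ref{lem:dim} has the form of a subspace design inequality \cite{GK}. Lemma~\ref{lem:atoms} is a finite version of the decomposition of trace class Hankel operators due to Peller and to Coifman and Rochberg \cite{Peller,CR}. We prove all three lemmas in the form needed.

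\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:main} shows that a compressed sensing mask identifies an unknown trajectory of an unknown operator from a short window. It also makes the frame conditions of \cite{CHW} valid at short horizons, for all operators simultaneously.

\item Theorem~\ref{thm:random} proves that Bernoulli masks attain \eqref{eq:law} up to logarithms. Theorem~\ref{thm:lower} proves that no mask does better than \eqref{eq:law}, and that full spark is insufficient at short horizons.

\item Theorem~\ref{thm:convex} gives uniform error bounds for a convex reconstruction under noise and model mismatch. Proposition~\ref{prop:count} expresses its sampling requirement through local counts of eigenvalues.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:det} contains the deterministic theory, Section~\ref{sec:rand} the random masks and lower bounds, and Section~\ref{sec:convex} the convex reconstruction. Section~\ref{sec:concl} lists what remains open. The proofs are collected in Section~\ref{sec:proofs}.

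\section{Preliminaries and notation}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\langle u,v\rangle=u^*v$. The nuclear and Frobenius norms are $\norm{\cdot}_*$ and $\norm{\cdot}_F$. Logarithms are natural, and $c,C$ denote positive absolute constants. Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[ht]
\centering\small
\caption{Recurring notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$A_s,\ \chi_s$ & Fourier-domain frontal slice of $\Acal$ and its minimal polynomial\\
$\Ical_\lambda,\ d(\Acal)$ & Set of slices with eigenvalue $\lambda$, and $\max_\lambda|\Ical_\lambda|$\\
$\Omega_{ij}$ & Mask of the tube $(i,j)$, namely $\{k:(i,j,k)\in\Omega\}$\\
$F$ & Unitary $n\times n$ DFT matrix\\
$\Sh,\ \pi_t$ & Shift of a sequence, and restriction to its first $t$ terms\\
$\kappa,\ \eta$ & Spreading parameters of a mask (Definition~\ref{def:spread})\\
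$d_\tau(\Acal)$ & Finite-resolution multiplicity, defined in \eqref{eq:dtau}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The t-product and its Fourier slices}

The t-product \cite{KM} is circular convolution along the third mode, with matrix multiplication in the first two. Let $\omega_n=e^{2\pi\mathrm i/n}$ and
$[\widehat\Xcal]_{:,:,s}=\sum_k\omega_n^{-(s-1)(k-1)}[\Xcal]_{:,:,k}$.
With $A_s:=[\widehat\Acal]_{:,:,s}$, the evolution \eqref{eq:evol} becomes
\begin{equation*}
Y_{s,t}:=[\widehat{\Xcal_t}]_{:,:,s}=A_s^t\,[\widehat\Xcal]_{:,:,s},\qquad s\in[n].
\end{equation*}
Following \cite{CHW}, let $\Ical_\lambda=\Ical_\lambda(\Acal)$ be the set of $s$ for which $\lambda$ is an eigenvalue of $A_s$. Put
\begin{equation*}
d(\Acal):=\max_{\lambda\in\C}|\Ical_\lambda|.
\end{equation*}
This is at most the largest aggregated eigenspace dimension $\max_\lambda d_\lambda$ of \cite{CHW}.

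We call $(\Acal,\Xcal)$ \emph{cyclic} if the columns of $Y_{s,0},\dots,Y_{s,m-1}$ span $\C^m$ for every $s$. The trajectory then determines the operator, since
\begin{equation}\label{eq:operator}
A_s=[Y_{s,1}\ \cdots\ Y_{s,m}]\,[Y_{s,0}\ \cdots\ Y_{s,m-1}]^\dagger .
\end{equation}
If the pair is not cyclic, some $A_s$ can be changed on a complement of that span without changing the trajectory. The trajectory is therefore the natural object to recover.

\subsection{Tubes and linear recurrences}\label{sec:rec}

For a sequence $x=(x(t))_{t\ge0}$, let $(\Sh x)(t)=x(t+1)$ and $\pi_tx=(x(0),\dots,x(t-1))$. The \emph{minimal polynomial} of $x$ is the monic $q$ of least degree with $q(\Sh)x=0$, and its degree is the \emph{order} of $x$. The zero sequence has order $0$. We use the following standard facts.

The sequences $\psi_{\lambda,r}(t)=\binom tr\lambda^{t-r}$, with $\lambda\in\C$ and $r\ge0$, are linearly independent. Here $0^0=1$, and the value is $0$ for $t<r$. The space $\ker q(\Sh)$ is spanned by those $\psi_{\lambda,r}$ for which $r$ is less than the multiplicity of $\lambda$ in $q$. On this space $\pi_t$ has rank $\min\{t,\deg q\}$. By the Cayley--Hamilton theorem and a dimension count, every finite-dimensional $\Sh$-invariant space of sequences has the form $\ker q(\Sh)$.

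Fix a tube $(i,j)$ and set
\begin{equation}\label{eq:tube}
f(t):=[\Xcal_t]_{i,j,:}\in\C^n,\qquad x(t):=Ff(t),\qquad\text{so that}\qquad x_s(t)=n^{-1/2}[Y_{s,t}]_{i,j}.
\end{equation}
If $\chi_s$ is the minimal polynomial of $A_s$, then $\chi_s(\Sh)x_s=0$. Thus $x_s$ has order at most $m$. The \emph{total order} of the trajectory is the sum of these orders over all $i$, $j$ and $s$.

\subsection{Spreading masks}

For $\Gamma\subseteq[n]$, let $\Ncal_\Gamma:=\{Ff:f\in\C^n,\ f|_\Gamma=0\}$.

\begin{definition}\label{def:spread}
Let $1\le\kappa\le n$. The set $\Gamma$ is \emph{$\kappa$-spreading} if
\begin{equation}\label{eq:spread}
\norm v_1^2\ge\kappa\norm v_2^2\qquad\text{for all }v\in\Ncal_\Gamma.
\end{equation}
It is \emph{$(\kappa,\eta)$-spreading} if it satisfies the stronger condition
\begin{equation}\label{eq:robust}
\norm f_2\le\kappa^{-1/2}\norm{Ff}_1+\eta\norm{f|_\Gamma}_2\qquad\text{for all }f\in\C^n.
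\end{equation}
A mask $\Omega$ has either property if every $\Omega_{ij}$ has it.
\end{definition}

These conditions do not involve the dynamics. By the Cauchy--Schwarz inequality, \eqref{eq:spread} forces every nonzero vector of $\Ncal_\Gamma$ to have at least $\kappa$ nonzero entries.

\section{Deterministic identifiability with an unknown operator}\label{sec:det}

\subsection{Uniqueness from a short window}

\begin{theorem}\label{thm:main}
Let $\Omega$ be $\kappa$-spreading, and let
\begin{equation}\label{eq:horizon}
T\ge 8\,(3+\log\kappa)\,\frac{mn}{\kappa}.
\end{equation}
Let $(\Acal,\Xcal)$ and $(\Acal',\Xcal')$ be any two pairs with the same samples \eqref{eq:samples}.
\begin{enumerate}[label={\rm(\roman*)}]
\item The two trajectories agree on $\Omega$ at every time $t\ge0$.
\item If $d(\Acal)+d(\Acal')<\kappa$, then $\Xcal_t=\Xcal'_t$ for every $t\ge0$.
\item If $2d(\Acal)<\kappa$ and $\Acal'$ is arbitrary, then either the trajectories coincide, or the second has strictly larger total order.
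\end{enumerate}
If the trajectories coincide and $(\Acal,\Xcal)$ is cyclic, then $\Acal=\Acal'$.
\end{theorem}

Part (i) places no condition on either operator. Part (iii) gives a reconstruction rule that does not use $d(\Acal)$: choose the consistent trajectory of least total order. Taking $\Acal'=\Acal$ in part (i) shows that the observation map of any known operator has the same kernel at horizon $T$ as at every longer horizon. This gives the following consequence.

\begin{corollary}\label{cor:known}
Let $\Omega$ and $T$ be as in Theorem~\ref{thm:main}. For every known operator $\Acal$, the samples determine the initial state if and only if the frame conditions on the aggregated blocks in \cite[Theorem~3.6]{CHW} hold, or those in \cite[Theorem~A.1]{CHW} when there are Jordan blocks.
\end{corollary}

\subsection{Temporal filters that concentrate on few slices}

Theorem~\ref{thm:main} follows from a statement about scalar recurrences.

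\begin{proposition}\label{prop:core}
Let $1\le\kappa\le n$, and let $\Ncal\subseteq\C^n$ be a subspace on which $\norm v_1^2\ge\kappa\norm v_2^2$. Let $M,N$ be positive integers. Let $x_1,\dots,x_n$ be sequences of order at most $M$ whose orders sum to at most $N$. If
\begin{equation*}
T\ge(3+\log\kappa)\Big(\frac{3N}\kappa+M\Big)
\end{equation*}
and $x(t):=(x_s(t))_{s\in[n]}$ lies in $\Ncal$ for $0\le t<T$, then $x(t)\in\Ncal$ for all $t\ge0$.
\end{proposition}

For each polynomial $g$ of degree less than $T$, the filtered vector $\big((g(\Sh)x_s)(0)\big)_{s\in[n]}$ lies in $\Ncal$. After removing the eigenvalues shared by many slices, we look for a filter that makes this vector too concentrated to lie there. The first step is to show that truncated solution spaces cannot crowd into a small subspace.

\begin{lemma}\label{lem:dim}
Let $q_1,\dots,q_n$ be monic polynomials of degree at most $M$ whose degrees sum to at most $N$. Assume that each complex number is a root of at most $d$ of them. Let $\tau\ge M\ge1$, put $J_s:=\pi_\tau\ker q_s(\Sh)$, and let $\beta_0\ge\max\{d,\,N/(\tau-M+1)\}$. Then
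\begin{equation}\label{eq:design}
\sum_{s=1}^n\dim(J_s\cap W)\le\beta_0\dim W\qquad\text{for every subspace }W\subseteq\C^\tau.
\end{equation}
\end{lemma}

The second step turns this count into a metric bound.

\begin{lemma}\label{lem:balance}
Let subspaces $J_1,\dots,J_n\subseteq\C^\tau$ satisfy \eqref{eq:design}, and let $\beta>\beta_0$. There is an invertible matrix $Q$ such that the orthogonal projections $P_s$ onto $QJ_s$ satisfy $\sum_sP_s\preceq\beta I$.
\end{lemma}

The matrix $Q$ absorbs all clustering and scaling of the eigenvalues. In the new coordinates, a unit filter of length $\tau$ interacts strongly with only $O(\beta)$ slices. We multiply about $\log\kappa$ such filters to suppress the weak interactions. Choosing the factors to maximize the largest output ensures that no slice can make up for a weak interaction by a large amplitude.

\section{Random masks and the space--time tradeoff}\label{sec:rand}

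Let $d\in[n]$. We call $(\Omega,T)$ \emph{$d$-universal} if any two pairs $(\Acal,\Xcal)$ and $(\Acal',\Xcal')$ with $d(\Acal),d(\Acal')\le d$ and the same samples have the same trajectory.

\subsection{Bernoulli sampling}

Let each entry belong to $\Omega$ independently with probability $\alpha\in(0,1]$. Fix a failure probability $\varepsilon\in(0,1)$ and put
\begin{equation*}
\Lcal:=\log^4(2n)\,\log(2mp/\varepsilon).
\end{equation*}
The next lemma is a standard consequence of the restricted isometry property.

\begin{lemma}\label{lem:rip}
With probability at least $1-\varepsilon$, the mask $\Omega$ is $(\kappa,\sqrt{2/\alpha})$-spreading with $\kappa=\max\{1,\,c\alpha n/\Lcal\}$.
\end{lemma}

\begin{theorem}\label{thm:random}
If
\begin{equation}\label{eq:rate}
\alpha\ge C\Lcal\Big(\frac{m\log(2n)}T+\frac dn\Big),
\end{equation}
then $(\Omega,T)$ is $d$-universal with probability at least $1-\varepsilon$. On this event, the samples also determine the operator of every cyclic pair within the class $d(\Acal)\le d$.
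\end{theorem}

The event depends only on the mask. The conclusion therefore applies to operators chosen after the mask is drawn, including operators fitted to the masked data.

\subsection{Lower bounds for arbitrary masks}

\begin{theorem}\label{thm:lower}
Let $(\Omega,T)$ be $d$-universal, and let $(i,j)$ be any tube.
\begin{enumerate}[label={\rm(\roman*)}]
\item We have $|\Omega_{ij}|/n\ge\max\{m/T,\ d/n\}$.
\item For each $\gamma>0$ there is $n_0(T,\gamma)$ such that $|\Omega_{ij}|>(1-\gamma)n$ whenever $n\ge n_0$ is prime.
\end{enumerate}
\end{theorem}

Part (i) matches \eqref{eq:rate} up to logarithms, for all $m$, $n$, $d$ and $T$. For a single known incoherent operator, \cite{CHW} obtains a rate of order $\max_\lambda d_\lambda/(mn)$ up to logarithms. Part (i) shows that this division by $m$ is not available to a universal mask.

Part (ii) shows that the logarithmic factors in \eqref{eq:rate} cannot be replaced by a quantity independent of $n$. Its proof uses a known operator with simple spectrum. For prime $n$, every set of rows of $F$ has full spark by Chebotar\"ev's theorem. Hence the full spark criterion of \cite{TangU} does not extend to short horizons, and \eqref{eq:spread} cannot be weakened to a lower bound on support sizes.

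\section{Convex reconstruction and stability}\label{sec:convex}

\subsection{A Hankel tensor nuclear norm program}

The order of a sequence is the rank of any sufficiently large Hankel matrix formed from it. Theorem~\ref{thm:main}(iii) thus suggests minimizing a sum of Hankel nuclear norms, one tube at a time. Let $\tau\ge4$ and use the first $2\tau-1\le T$ snapshots. For a scalar sequence $x$, define
\begin{equation*}
H(x):=\big(w_aw_b\,x(a+b)\big)_{a,b=0}^{\tau-1}.
\end{equation*}
We allow two choices of weights:
\begin{equation*}
\text{\emph{flat:}}\quad w_a=1,\ \text{with $\tau$ a power of two};\qquad\qquad
\text{\emph{binomial:}}\quad w_a=\binom{\tau-1}{a}^{1/2}.
\end{equation*}
For an array $f=(f_k(t))$ with $k\in[n]$ and $0\le t\le2\tau-2$, and for $\Gamma\subseteq[n]$, put
\begin{equation*}
\norm f_{H,\Gamma}^2:=\sum_{k\in\Gamma}\norm{H(f_k)}_F^2,\qquad \norm f_H:=\norm f_{H,[n]}.
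\end{equation*}
These are weighted Euclidean norms. Time $t$ has weight $\min\{t+1,2\tau-1-t\}$ in the flat case and $\binom{2\tau-2}t$ in the binomial case. Given data $y$ on $\Gamma=\Omega_{ij}$ and a noise level $\delta\ge0$, we solve
\begin{equation}\label{eq:program}
f^\sharp\in\operatorname*{arg\,min}_{g}\ \sum_{s=1}^n\big\lVert H\big((Fg)_s\big)\big\rVert_*
\qquad\text{subject to}\qquad\norm{g-y}_{H,\Gamma}\le\delta,
\end{equation}
where $F$ acts on each snapshot. This is a semidefinite program of size polynomial in $n$ and $\tau$, and it does not involve $\Acal$.

For $\zeta\in\C$, let $\av(\zeta)\in\C^\tau$ be the vector $(w_a\zeta^a)_{a=0}^{\tau-1}$ divided by its Euclidean norm.

\begin{theorem}\label{thm:convex}
Let $\Gamma$ be $(\kappa,\eta)$-spreading, and use either choice of weights. Let $P_1,\dots,P_n$ be any orthogonal projections on $\C^\tau$ with
\begin{equation}\label{eq:soft}
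\sup_{\zeta\in\C}\ \sum_{s=1}^n\norm{P_s\av(\zeta)}_2^2\le c\kappa .
\end{equation}
Then for every array $f$ with $\norm{f-y}_{H,\Gamma}\le\delta$, each solution of \eqref{eq:program} satisfies
\begin{equation}\label{eq:error}
\norm{f^\sharp-f}_H\le\frac{C}{\sqrt\kappa}\sum_{s=1}^n\big\lVert(I-P_s)H\big((Ff)_s\big)\big\rVert_*+C\eta\sqrt\tau\,\delta .
\end{equation}
\end{theorem}

The array $f$ need not obey a t-product evolution. The first term in \eqref{eq:error} measures the model mismatch.

\subsection{Aggregated multiplicity at finite resolution}

Given $\Acal$, let $P_s$ be the orthogonal projection onto $\diag(w)\,\pi_\tau\ker\chi_s(\Sh)$, and define
\begin{equation}\label{eq:dtau}
d_\tau(\Acal):=\sup_{\zeta\in\C}\ \sum_{s=1}^n\norm{P_s\av(\zeta)}_2^2 .
\end{equation}
Slice $s$ contributes $1$ to the sum if $\zeta$ is an eigenvalue of $A_s$, and at most $1$ otherwise. So $d_\tau(\Acal)\ge d(\Acal)$, and $d_\tau$ also counts the slices that can imitate the profile $\zeta^t$ during the window.

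If $f$ is a tube of a trajectory of $\Acal$, every column of $H((Ff)_s)$ lies in the range of $P_s$. The first term in \eqref{eq:error} then vanishes, and Lemma~\ref{lem:rip} gives the following.

\begin{corollary}\label{cor:convex}
With probability at least $1-\varepsilon$, a Bernoulli mask has the following property. For every $\Acal$ with $\alpha\ge C\Lcal\,d_\tau(\Acal)/n$, every $\Xcal$, and every tube $f$ of the trajectory observed with $\norm{f-y}_{H,\Omega_{ij}}\le\delta$,
\begin{equation*}
\norm{f^\sharp-f}_H\le C\sqrt{\tau/\alpha}\;\delta .
\end{equation*}
In particular, recovery is exact when $\delta=0$. If in addition the pair is cyclic and $2\tau-2\ge m$, then \eqref{eq:operator} returns $\Acal$.
\end{corollary}

To estimate $d_\tau$, we use the chordal distance on the Riemann sphere,
$\varrho(\zeta,\lambda)=|\zeta-\lambda|\,(1+|\zeta|^2)^{-1/2}(1+|\lambda|^2)^{-1/2}$.
Roots are counted with multiplicity.

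\begin{proposition}\label{prop:count}
\begin{enumerate}[label={\rm(\roman*)}]
\item Use binomial weights with $\tau>4m$. If every disc of chordal radius $(\tau-1)^{-1/2}$ contains at most $D$ roots of $\chi_1\cdots\chi_n$, then $d_\tau(\Acal)\le CD\log\tau$.
\item Use flat weights. Suppose that, apart from $E$ exceptional slices, the roots of each $\chi_s$ are simple, lie on the unit circle, and are at arc distance at least $4\pi/\tau$ from one another. If every half-open arc of length $2\pi/\tau$ contains at most $D$ roots of $\chi_1\cdots\chi_n$, then $d_\tau(\Acal)\le8D+E$.
\end{enumerate}
\end{proposition}

Part (i) allows Jordan blocks, growing and decaying modes, and arbitrarily close eigenvalues. Part (ii) requires no separation between different slices. Take $\tau$ comparable to $T$. If the spectrum is spread, in the sense that $D$ (and $E$ in part (ii)) is $O(mn/\tau+d)$, then \eqref{eq:program} succeeds at the rate \eqref{eq:law} up to logarithms.

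\begin{remark}
The deterministic upper bounds use only that $F$ is unitary. They therefore apply to tensor products defined by any unitary transform \cite{KKA}, including multidimensional DFTs. The random bounds extend to transforms with entries of size $O(n^{-1/2})$, which is the setting of \cite{RV}.
\end{remark}

\section{Conclusion}\label{sec:concl}

A single fixed mask can replace dense training data for t-product systems. Up to logarithms, the required sampling rate is $m/T+d/n$, and the only feature of the operator that enters is the number of slices sharing an eigenvalue.

Two questions remain open. We have not determined the true size of the factor between \eqref{eq:law} and \eqref{eq:rate}. Also, Theorem~\ref{thm:main} is a uniqueness theorem for exact data. Our efficient and stable reconstruction attains the same rate only when $d_\tau(\Acal)$ is of order $mn/\tau+d$ up to logarithms. An efficient method at that rate for arbitrarily clustered spectra is not provided here.

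\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:dim}}

A \emph{family} is a tuple $K=(K_1,\dots,K_n)$ of subspaces $K_s\subseteq\ker q_s(\Sh)$. Sums, shifts and inclusions of families are taken componentwise. For $t\ge1$, put
\begin{equation*}
\Delta_t(K):=\sum_s\dim K_s-\beta_0\dim\pi_t\Big(\sum_sK_s\Big).
\end{equation*}
It suffices to prove $\Delta_\tau(K)\le0$ for every family. Indeed, \eqref{eq:design} follows on taking $K_s=\ker q_s(\Sh)\cap\pi_\tau^{-1}(W)$.

\medskip\noindent
\textbf{Step 1: long windows and invariant families.}
Order the finitely many basis sequences $\psi_{\lambda,r}$ that occur in the spaces $\ker q_s(\Sh)$. The leading element of a nonzero sequence is the last one with a nonzero coefficient. By Gaussian elimination, the number of leading elements of a subspace equals its dimension. Each leading element of $K_s$ is a leading element of $\sum_sK_s$, and $\psi_{\lambda,r}$ can be a leading element of $K_s$ only if $q_s(\lambda)=0$. Hence
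\begin{equation*}
\sum_s\dim K_s\le\min\Big\{N,\ d\dim\sum_sK_s\Big\}.
\end{equation*}
If $t\ge N$, then $\pi_t$ is injective on $\ker(q_1\cdots q_n)(\Sh)$, so $\Delta_t(K)\le0$. If every $K_s$ is $\Sh$-invariant, then $\dim\pi_t(\sum_sK_s)=\min\{t,\dim\sum_sK_s\}$. Therefore
\begin{equation}\label{eq:invariant}
\Delta_t(K)\le0\qquad\text{for invariant families and }t\ge\tau-M+1.
\end{equation}

\medskip\noindent
\textbf{Step 2: a convexity inequality.}
Define $K_s^+:=K_s+\Sh K_s$ and $K_s^-:=\{x\in K_s:\Sh x\in K_s\}$. The map $K_s\to K_s^+/K_s$ induced by $\Sh$ is onto and has kernel $K_s^-$. Thus
\begin{equation*}
\dim K_s^++\dim K_s^-=2\dim K_s.
\end{equation*}
Let $t\ge2$ and $V=\pi_t(\sum_sK_s)$. Consider the linear map
\begin{equation*}
V\times V\to\C^{t-1},\qquad(u,v)\mapsto(u_{a+1}-v_a)_{a=0}^{t-2}.
\end{equation*}
Its image is $\pi_{t-1}(\sum_sK_s^+)$. For $x\in\sum_sK_s^-$, the pair $(\pi_tx,\pi_t\Sh x)$ lies in its kernel, and this pair determines $\pi_{t+1}x$. By rank--nullity,
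\begin{equation*}
\dim\pi_{t-1}\Big(\sum_sK_s^+\Big)+\dim\pi_{t+1}\Big(\sum_sK_s^-\Big)\le2\dim V.
\end{equation*}
Together these give
\begin{equation}\label{eq:convexity}
\Delta_{t-1}(K^+)+\Delta_{t+1}(K^-)\ge2\Delta_t(K).
\end{equation}

\medskip\noindent
\textbf{Step 3: reduction to an invariant family.}
Suppose that $\Delta_\tau$ is positive on some family. By Step~1, there is a largest $t\ge\tau$ for which some family $K$ has $\Delta_t(K)>0$. Set $K^{(-1)}=0$ and $K^{(r)}=K+\Sh K+\dots+\Sh^rK$ for $r\ge0$. The family $\overline K:=K^{(M-1)}$ is invariant, because $\deg q_s\le M$. For $-1\le r\le M-1$, let
\begin{equation*}
D_r:=\max\big\{\Delta_{t-r}(K'):\ K^{(r)}\subseteq K'\subseteq\overline K\big\}.
\end{equation*}
Let $0\le r\le M-2$, so that $t-r\ge2$. If $K^{(r)}\subseteq K'\subseteq\overline K$, then
\begin{equation*}
K^{(r+1)}\subseteq(K')^+\subseteq\overline K\qquad\text{and}\qquad K^{(r-1)}\subseteq(K')^-\subseteq\overline K.
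\end{equation*}
So \eqref{eq:convexity} yields $D_{r+1}+D_{r-1}\ge2D_r$. The choice of $t$ gives $D_{-1}\le0<D_0$. The sequence $(D_r)$ is therefore increasing, and $\Delta_{t-M+1}(\overline K)=D_{M-1}>0$. This contradicts \eqref{eq:invariant}. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

Discard the zero subspaces, and let the columns of $U_s$ form a basis of $J_s$. On the set $0\prec\Sigma\preceq I$, consider
\begin{equation*}
\Phi(\Sigma):=\sum_s\log\det(U_s^*\Sigma U_s)-\beta\log\det\Sigma.
\end{equation*}
We first show that $\Phi$ attains its minimum. Write $\Sigma=V\diag(\sigma_1,\dots,\sigma_\tau)V^*$, where $V$ is unitary and $0<\sigma_1\le\dots\le\sigma_\tau\le1$. Let $V_R$ consist of the columns of $V$ indexed by $R\subseteq[\tau]$. For any $R_s$ with $|R_s|=\dim J_s$, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\det(U_s^*\Sigma U_s)\ge|\det(V_{R_s}^*U_s)|^2\prod_{a\in R_s}\sigma_a.
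\end{equation}
Call such a tuple $(R_s)$ \emph{admissible} if $\sum_s|R_s\cap[b]|\le\beta_0b$ for every $b\in[\tau]$.

Let $W_b$ be the span of the first $b$ columns of $V$, and take $R_s=\{b:J_s\cap W_b\ne J_s\cap W_{b-1}\}$. Then $|R_s\cap[b]|=\dim(J_s\cap W_b)$, so this tuple is admissible by \eqref{eq:design}. In a basis of $J_s$ adapted to the flag $(W_b)$, the matrix $V_{R_s}^*U_s$ is triangular with nonzero diagonal. Hence the function
\begin{equation*}
V\mapsto\max_{(R_s)\text{ admissible}}\ \prod_s|\det(V_{R_s}^*U_s)|^2
\end{equation*}
is positive on the unitary group. It is continuous, so it is bounded below by some $\gamma>0$.

Write $-\log\sigma_a=\sum_{b\ge a}\mu_b$ with $\mu_b\ge0$. Every admissible tuple satisfies
\begin{equation*}
-\sum_s\sum_{a\in R_s}\log\sigma_a=\sum_b\mu_b\sum_s|R_s\cap[b]|\le\beta_0\sum_bb\,\mu_b=-\beta_0\log\det\Sigma.
\end{equation*}
With \eqref{eq:CB}, this gives $\Phi(\Sigma)\ge\log\gamma-(\beta-\beta_0)\log\det\Sigma$. The sublevel sets of $\Phi$ are therefore compact, and a minimizer $\Sigma$ exists.

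Put $Q=\Sigma^{1/2}$. For a unit vector $u$ and $0<h<1$, the matrix $\Sigma_h=Q(I-huu^*)Q$ satisfies $0\prec\Sigma_h\preceq I$. By minimality and the matrix determinant lemma,
\begin{equation*}
0\le\Phi(\Sigma_h)-\Phi(\Sigma)=\sum_s\log\big(1-h\norm{P_su}_2^2\big)-\beta\log(1-h).
\end{equation*}
Dividing by $h$ and letting $h\to0$ gives $\sum_s\norm{P_su}_2^2\le\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

\noindent
\textbf{Step 1: removing widely shared roots.}
Let $q_s$ be the minimal polynomial of $x_s$, and let $r=\lceil\kappa/3\rceil\le n$. For $\lambda\in\C$, let $e_\lambda$ be the $r$-th largest of the multiplicities of $\lambda$ in $q_1,\dots,q_n$. Put $h(z)=\prod_\lambda(z-\lambda)^{e_\lambda}$. Then $r\deg h\le N$, so
\begin{equation*}
\deg h\le3N/\kappa.
\end{equation*}
The sequence $y_s:=h(\Sh)x_s$ is annihilated by $\tilde q_s:=q_s/\gcd(q_s,h)$. Each $\lambda$ is a root of at most $r-1<\kappa/3$ of the polynomials $\tilde q_s$.

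We will prove that every $y_s$ is zero. The vectors $x(t)$ then satisfy the single monic recurrence $h(\Sh)x=0$, whose order is less than $T$. Induction on $t$ then gives $x(t)\in\Ncal$ for all $t$.

\medskip\noindent
\textbf{Step 2: balancing.}
Suppose that some $y_s$ is nonzero. Let
\begin{equation*}
\tau=\lceil3N/\kappa\rceil+M-1,\qquad J_s=\pi_\tau\ker\tilde q_s(\Sh),
\end{equation*}
and fix $\beta$ with $\kappa/3<\beta<\kappa/e$. Lemma~\ref{lem:dim} applies with $\beta_0=\kappa/3$. Lemma~\ref{lem:balance} then gives an invertible $Q$ such that the projections $P_s$ onto $QJ_s$ satisfy $\sum_sP_s\preceq\beta I$.

For $u\in\C^\tau$, define $g_u(z):=\sum_{a=0}^{\tau-1}(u^*Q)_a\,z^a$. Every polynomial of degree less than $\tau$ has this form, and
\begin{equation}\label{eq:pairing}
\big(g_u(\Sh)y\big)(0)=\langle u,Q\pi_\tau y\rangle\qquad\text{for every sequence }y.
\end{equation}

\medskip\noindent
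\textbf{Step 3: an extremal product of filters.}
Let $B=\max\{2,\lceil\log\kappa\rceil\}$, and define
\begin{equation*}
G_s(u_1,\dots,u_B):=\big(g_{u_1}(\Sh)\cdots g_{u_B}(\Sh)\,y_s\big)(0).
\end{equation*}
This function is symmetric and conjugate-linear in each argument. The sequence $g_{u_2}(\Sh)\cdots g_{u_B}(\Sh)y_s$ lies in $\ker\tilde q_s(\Sh)$. So by \eqref{eq:pairing}, $G_s$ vanishes when $u_1\perp QJ_s$. By symmetry,
\begin{equation}\label{eq:factor}
G_s(u_1,\dots,u_B)=G_s(P_su_1,\dots,P_su_B).
\end{equation}
If $y_s\ne0$, then $\pi_\tau y_s\ne0$, since $\tau\ge M$. Taking $g_{u_2}=\dots=g_{u_B}=1$ shows that $G_s$ is not identically zero. After multiplying all the sequences by one scalar, we may assume that
\begin{equation}\label{eq:normalize}
\max\big\{|G_s(u_1,\dots,u_B)|:\ s\in[n],\ \norm{u_1}_2=\dots=\norm{u_B}_2=1\big\}=1.
\end{equation}
Fix unit vectors $u_1,\dots,u_B$ that attain this maximum, and set $v_s:=G_s(u_1,\dots,u_B)$ for every $s$. Then $\norm v_2\ge\norm v_\infty=1$.

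The vector $v$ is obtained from $x$ by the filter $hg_{u_1}\cdots g_{u_B}$. Since $B\le2+\log\kappa$, the degree of this filter is at most
\begin{equation*}
\deg h+B(\tau-1)<(B+1)\Big(\frac{3N}\kappa+M\Big)\le T.
\end{equation*}
So $v$ is a linear combination of $x(0),\dots,x(T-1)$, and $v\in\Ncal$.

\medskip\noindent
\textbf{Step 4: the output is concentrated.}
By \eqref{eq:factor}, \eqref{eq:normalize} and homogeneity, $|v_s|\le\prod_{b=1}^B\norm{P_su_b}_2$. The arithmetic--geometric mean inequality gives
\begin{equation*}
\sum_s|v_s|^{2/B}\le\frac1B\sum_{b=1}^B\sum_s\norm{P_su_b}_2^2\le\beta.
\end{equation*}
Put $\vartheta=B/(2B-2)\in(1/2,1]$, so that $(2/B)\vartheta+2(1-\vartheta)=1$. By H\"older's inequality and $\norm v_2\ge1$,
\begin{equation*}
\kappa\norm v_2^2\le\norm v_1^2\le\beta^{2\vartheta}\norm v_2^{4(1-\vartheta)}\le\beta^{B/(B-1)}\norm v_2^2.
\end{equation*}
Thus $\beta\ge\kappa^{1-1/B}\ge\kappa/e$, contrary to the choice of $\beta$. \qed

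\subsection{Proof of Theorem~\ref{thm:main}}

Fix a tube $(i,j)$, and let $\Ncal=\Ncal_{\Omega_{ij}}$. Let $x$ and $x'$ be the arrays \eqref{eq:tube} of the two pairs, and put $y=x'-x$. Each $y_s$ has order at most $2m$, and $y(t)\in\Ncal$ for $t<T$. Take $M=2m$ and $N=2mn$. Since $\kappa\le n$, we have $3N/\kappa+M\le8mn/\kappa$. By \eqref{eq:horizon} and Proposition~\ref{prop:core}, $y(t)\in\Ncal$ for all $t$. This proves (i).

Expand $y(t)=\sum_{\lambda,r}\psi_{\lambda,r}(t)\,v_{\lambda,r}$ with $v_{\lambda,r}\in\C^n$. The sequences $\psi_{\lambda,r}$ are linearly independent, so every linear functional that vanishes on $\Ncal$ vanishes on each $v_{\lambda,r}$. Hence $v_{\lambda,r}\in\Ncal$, and $v_{\lambda,r}$ is either zero or has at least $\kappa$ nonzero entries. It is supported in $\Ical_\lambda(\Acal)\cup\Ical_\lambda(\Acal')$. This proves (ii).

For (iii), let $d=d(\Acal)$. For a sequence $z$, let $\nu_\lambda(z)$ be the multiplicity of $\lambda$ in its minimal polynomial. It equals one plus the largest $r$ for which $\psi_{\lambda,r}$ occurs in $z$, or zero if none occurs. Fix $\lambda$ and put $\nu=\max_s\nu_\lambda(y_s)$. If $\nu=0$, then $\nu_\lambda(x'_s)=\nu_\lambda(x_s)$ for all $s$.

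If $\nu\ge1$, then $v_{\lambda,\nu-1}\ne0$, so $\nu_\lambda(y_s)=\nu$ for at least $\kappa$ indices $s$. For $s\notin\Ical_\lambda(\Acal)$, we have $\nu_\lambda(x_s)=0$ and $\nu_\lambda(x_s')=\nu_\lambda(y_s)$. For the at most $d$ remaining indices, $\nu_\lambda(x_s)\le\nu_\lambda(x'_s)+\nu$. Therefore
\begin{equation*}
\sum_s\big(\nu_\lambda(x_s')-\nu_\lambda(x_s)\big)\ge(\kappa-d)\nu-d\nu>0.
\end{equation*}
Summing over $\lambda$ and over the tubes proves (iii). The last assertion follows from \eqref{eq:operator}. \qed

\subsection{Proofs of Lemma~\ref{lem:rip} and Theorem~\ref{thm:random}}

We use the following form of the theorem of Rudelson and Vershynin \cite[Section~3]{RV}; see also \cite[Chapter~12]{FR}.

\begin{thm}[Restricted isometry of random Fourier rows]
There is an absolute constant $C_1$ with the following property. Let $\Gamma\subseteq[n]$ be a Bernoulli set of rate $\alpha$, let $\varepsilon'\in(0,1)$, and assume $\alpha n\ge C_1r\log^4(2n)\log(2/\varepsilon')$. With probability at least $1-\varepsilon'$, every $v\in\C^n$ with at most $r$ nonzero entries satisfies
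\begin{equation*}
\tfrac12\alpha\norm v_2^2\le\norm{(F^{-1}v)|_\Gamma}_2^2\le\tfrac32\alpha\norm v_2^2.
\end{equation*}
\end{thm}

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
For $\kappa=1$, \eqref{eq:robust} holds for every set. Otherwise let $r=\lceil8\kappa\rceil$ and $\varepsilon'=\varepsilon/(mp)$. If $c$ is small enough, then $\kappa\le n$ and the theorem applies. By a union bound, its conclusion holds for all $mp$ tubes with probability at least $1-\varepsilon$.

Let $\Gamma$ be one of these tube masks, and let $v=Ff$. Sort the entries of $v$ by decreasing modulus and split them into consecutive blocks $v^{(0)},v^{(1)},\dots$ of size $r$. For $l\ge1$ we have $\norm{v^{(l)}}_2\le r^{-1/2}\norm{v^{(l-1)}}_1$. The restricted isometry bounds give
\begin{equation*}
\norm{v^{(0)}}_2\le\sqrt{2/\alpha}\,\norm{f|_\Gamma}_2+\sqrt3\sum_{l\ge1}\norm{v^{(l)}}_2 .
\end{equation*}
Hence $\norm f_2\le(1+\sqrt3)r^{-1/2}\norm v_1+\sqrt{2/\alpha}\,\norm{f|_\Gamma}_2$. Since $(1+\sqrt3)^2<8$, this implies \eqref{eq:robust}.
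\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
If $C$ in \eqref{eq:rate} is large enough, the value of $\kappa$ in Lemma~\ref{lem:rip} satisfies $\kappa>2d$ and $\kappa\ge8(3+\log n)mn/T$. Since $\kappa\le n$, condition \eqref{eq:horizon} holds, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Ncal=\Ncal_{\Omega_{ij}}$, which has codimension $|\Omega_{ij}|$. All states below vanish outside the lateral slice $j$.

Suppose that $T|\Omega_{ij}|<mn$. Choose $mn$ distinct numbers $\lambda_{s,l}$, with $s\in[n]$ and $l\in[m]$. By a dimension count, there are vectors $b_s\in\C^m$, not all zero, such that
\begin{equation*}
y_s(t):=\sum_{l=1}^mb_{s,l}\lambda_{s,l}^t
\end{equation*}
satisfies $y(t)\in\Ncal$ for $0\le t<T$. Rescale them so that each $U_s:=I+e_ib_s^\top$ is invertible, where $e_i$ is the $i$-th coordinate vector. With $\mathbf 1$ the all-ones vector, set
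\begin{equation*}
A_s=\diag(\lambda_{s,1},\dots,\lambda_{s,m}),\quad[\widehat\Xcal]_{:,j,s}=\mathbf1,\qquad
A_s'=U_sA_sU_s^{-1},\quad[\widehat{\Xcal'}]_{:,j,s}=U_s\mathbf1.
\end{equation*}
Then $d(\Acal)=d(\Acal')=1$. In slice $s$, the trajectories differ by $(U_s-I)A_s^t\mathbf1=y_s(t)e_i$. They are distinct and have the same samples, which contradicts universality.

Suppose that $|\Omega_{ij}|<d$. Then $\Ncal$ contains a nonzero vector $v$ supported in $[d]$. Take diagonal slices with $[A_s]_{i,i}=1$ for $s\le d$, and with all other diagonal entries distinct and different from $1$. Then $d(\Acal)=d$. The state whose only nonzero tube is $[\Xcal]_{i,j,:}=F^{-1}v$ is stationary and has the same samples as the zero state. This proves (i).

For (ii), suppose that $|\Omega_{ij}|\le(1-\gamma)n$. Szemer\'edi's theorem \cite{Sz} states that for $n\ge n_0(T,\gamma)$, every subset of $[n]$ of size at least $\gamma n$ contains a progression $k_0,k_0+r,\dots,k_0+(T-1)r$ with $1\le r<n$. Choose one in the complement of $\Omega_{ij}$, and let
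\begin{equation*}
A_s=\omega_n^{-(s-1)r}\diag(1,2,\dots,m).
\end{equation*}
Since $n$ is prime, all $mn$ eigenvalues are distinct. This operator rescales the rows and translates the third index by $r$. A state supported at $(i,j,k_0)$ is therefore supported at $(i,j,k_0+tr)$ at time $t<T$, and all its samples vanish. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

We need to write $H(x)$ as a superposition of rank-one matrices with coefficients that are \emph{linear} in $x$. Linearity lets the coefficients commute with $F$ and with the mask.

\begin{lemma}\label{lem:atoms}
For either choice of weights, there are a finite measure space $(\Xi,\mu)$, linear functionals $\phi_\xi$ on $\C^{2\tau-1}$, and vectors $\av_\xi$, each a unimodular multiple of some $\av(\zeta)$, such that for all $x$,
\begin{equation}\label{eq:atoms}
H(x)=\int_\Xi\phi_\xi(x)\,\av_\xi\av_\xi^\top\,d\mu(\xi),\qquad
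\int_\Xi|\phi_\xi(x)|\,d\mu(\xi)\le\theta\norm{H(x)}_*.
\end{equation}
One can take $\theta=2$ for binomial weights and $\theta=6e^4$ for flat weights.
\end{lemma}

\begin{proof}
\emph{Binomial weights.} Put $\ell=\tau-1$. Let $\mu$ be the uniform probability measure on the unit sphere of $\C^2$, with the null set $\{\xi_0=0\}$ removed. Let $\av_\xi=(w_a\xi_0^{\ell-a}\xi_1^a)_{a=0}^{\ell}$, which is a unimodular multiple of $\av(\xi_1/\xi_0)$. For each degree $r$, the monomials $\xi_0^{r-a}\xi_1^a$ are orthogonal in $L^2(\mu)$, and
\begin{equation}\label{eq:beta}
\int|\xi_0^{r-a}\xi_1^a|^2\,d\mu=\frac1{(r+1)\binom ra}.
\end{equation}
Using Vandermonde's convolution identity, define
\begin{equation*}
\phi_\xi(x):=(2\ell+1)\,\av_\xi^*H(x)\overline{\av_\xi}
=(2\ell+1)\sum_{t=0}^{2\ell}\binom{2\ell}tx(t)\,\overline{\xi_0^{2\ell-t}\xi_1^t}.
\end{equation*}
By \eqref{eq:beta} with $r=2\ell$, we have $\int\phi_\xi(x)\,\xi_0^{2\ell-t}\xi_1^t\,d\mu=x(t)$. This is the identity in \eqref{eq:atoms}, read entry by entry. By \eqref{eq:beta} with $r=\ell$, we have $\int\av_\xi\av_\xi^*\,d\mu=I/\tau$. The singular value decomposition and the Cauchy--Schwarz inequality then give $\int|\av_\xi^*H(x)\overline{\av_\xi}|\,d\mu\le\norm{H(x)}_*/\tau$. So $\theta=2$ suffices.

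\medskip\noindent
\emph{Flat weights.} For an integer interval $R=[u,v)=\{u,\dots,v-1\}$, put
\begin{equation*}
\mathsf T_R(t):=\frac{\#\{(a,b)\in R^2:a+b=t\}}{|R|}.
\end{equation*}
As a function of $(t+1)/2$, this is the symmetric tent of height one over the real interval $[u,v]$. Consider the following intervals $R$ and coefficients $c_R$:
\begin{itemize}
\item the left intervals: $[0,2)$ and $[r,3r)$ with $c_R=1$, and $[0,1)$ and $[2r,4r)$ with $c_R=\frac12$, where $r$ runs over the powers of two with $1\le r\le\tau/8$;
\item their mirror images under $a\mapsto\tau-1-a$, with the same coefficients;
\item the central interval $[\tau/4,3\tau/4)$ with $c_R=1$.
\end{itemize}
The sum $\mathsf T_{[r,3r)}+\frac12\mathsf T_{[2r,4r)}$ is the piecewise linear hat function with knots $r,2r,4r$. So, apart from the two singleton intervals, the list consists of the hat functions at the interior knots of
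\begin{equation*}
0,\ 1,\ 2,\ 4,\ \dots,\ \tau/2,\ \dots,\ \tau-2,\ \tau-1,\ \tau.
\end{equation*}
These sum to $1$ on $[1,\tau-1]$ and to $\frac12$ at the points $\frac12$ and $\tau-\frac12$. The singletons supply the missing halves. Hence
\begin{equation}\label{eq:partition}
\sum_Rc_R\mathsf T_R(t)=1\qquad\text{for }0\le t\le2\tau-2.
\end{equation}
Every index lies in at most three of the intervals. Every left or central interval satisfies $R\subseteq[0,2|R|)$.

To each $R$ attach the circle $|\zeta|=e^{-1/|R|}$, or $|\zeta|=e^{1/|R|}$ if $R$ is a mirror image, with its uniform probability measure. Let $(\Xi,\mu)$ be the disjoint union of these circles. For $\xi=(R,\zeta)$, put $v_\zeta=(\zeta^a)_{a=0}^{\tau-1}$, $\av_\xi=\av(\zeta)$, and
\begin{equation*}
\phi_\xi(x):=\frac{c_R\norm{v_\zeta}_2^2}{|R|}\sum_{a,b\in R}x(a+b)\zeta^{-a-b}
=c_R\norm{v_\zeta}_2^2\sum_t\mathsf T_R(t)x(t)\zeta^{-t}.
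\end{equation*}
The average of the $(a,b)$ entry of $\phi_\xi(x)\av_\xi\av_\xi^\top$ over the circle of $R$ is $c_R\mathsf T_R(a+b)x(a+b)$. So \eqref{eq:partition} gives the identity in \eqref{eq:atoms}.

For a left or central interval, $\norm{v_\zeta}_2^2\le(1-e^{-2/|R|})^{-1}\le2|R|$, and $|\zeta|^{-a}\le e^2$ for $a\in R$. Therefore
\begin{equation*}
\norm{v_\zeta}_2^2\,\max_{a\in R}|\zeta|^{-2a}\le2e^4|R|.
\end{equation*}
Reversing the indices gives the same inequality for the mirror images. Now write $H(x)=\sum_l\sigma_lg_lh_l^\top$ with unit vectors $g_l,h_l$, where the $\sigma_l$ are the singular values. The Cauchy--Schwarz inequality and Parseval's identity on each circle give
\begin{equation*}
\int|\phi_\xi(x)|\,d\mu\le2e^4\sum_l\sigma_l\sum_R\norm{g_l|_R}_2\norm{h_l|_R}_2\le6e^4\norm{H(x)}_*.
\end{equation*}
The last step uses that each index lies in at most three intervals.
\end{proof}

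\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take $c=1/(36\theta^2)$, and let $\beta\le c\kappa$ be the supremum in \eqref{eq:soft}. Put
\begin{equation*}
u=f^\sharp-f,\qquad z=Fu,\qquad Z_s=H(z_s),\qquad X_s=H\big((Ff)_s\big).
\end{equation*}
Write $\phi_\xi(z)=(\phi_\xi(z_s))_{s\in[n]}$, and similarly for $u$. By linearity, $\phi_\xi(z)=F\phi_\xi(u)$. Set
\begin{equation*}
S_1=\sum_s\norm{Z_s}_*,\qquad S_2=\int\norm{\phi_\xi(z)}_2\,d\mu,\qquad\sigma=\sum_s\norm{(I-P_s)X_s}_*.
\end{equation*}
Parseval's identity, \eqref{eq:atoms} and Minkowski's inequality give
$\norm u_H=(\sum_s\norm{Z_s}_F^2)^{1/2}\le S_2$. It remains to bound $S_2$.

We first use the mask. Let $(\gamma_k)_{k\in\Gamma}$ be independent standard complex Gaussian variables, so that $\mathbb E|\gamma_k|=\sqrt\pi/2$. By \eqref{eq:atoms},
\begin{equation*}
\int\norm{\phi_\xi(u)|_\Gamma}_2\,d\mu
=\frac2{\sqrt\pi}\,\mathbb E\int\Big|\phi_\xi\Big(\sum_{k\in\Gamma}\gamma_ku_k\Big)\Big|\,d\mu
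\le\frac{2\theta}{\sqrt\pi}\,\mathbb E\,\Big\lVert\sum_{k\in\Gamma}\gamma_kH(u_k)\Big\rVert_*
\le\frac{2\theta\sqrt\tau}{\sqrt\pi}\norm u_{H,\Gamma}.
\end{equation*}
Also $\norm u_{H,\Gamma}\le2\delta$. Applying \eqref{eq:robust} to $\phi_\xi(u)$ and integrating, we obtain
\begin{equation}\label{eq:S2}
S_2\le\theta\kappa^{-1/2}S_1+3\theta\eta\sqrt\tau\,\delta.
\end{equation}

We next use minimality, as in the usual null space argument for the nuclear norm \cite{RFP}. Fix $s$, and write $P=P_s$, $P_\perp=I-P$, $X=X_s$ and $Z=Z_s$. Every matrix $Y$ satisfies the pinching inequality
\begin{equation*}
\norm Y_*\ge\norm{PYP^\top}_*+\norm{P_\perp YP_\perp^\top}_*.
\end{equation*}
Since $X=X^\top$ and $Z=Z^\top$, we also have
\begin{equation*}
\norm{X-PXP^\top}_*\le2\norm{P_\perp X}_*,\qquad\norm{Z-P_\perp ZP_\perp^\top}_*\le2\norm{PZ}_*.
\end{equation*}
Taking $Y=X+Z$ gives
\begin{equation*}
\norm{X+Z}_*\ge\norm X_*+\norm Z_*-3\norm{P_\perp X}_*-3\norm{PZ}_*.
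\end{equation*}
Sum over $s$. Since $f$ is feasible and $f^\sharp$ is a minimizer, $S_1\le3\sigma+3\sum_s\norm{P_sZ_s}_*$. By \eqref{eq:atoms} and the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_s\norm{P_sZ_s}_*\le\int\sum_s|\phi_\xi(z_s)|\,\norm{P_s\av_\xi}_2\,d\mu\le\sqrt\beta\,S_2.
\end{equation*}
Thus $S_1\le3\sigma+3\sqrt\beta S_2$. Insert this in \eqref{eq:S2} and use $3\theta\sqrt{\beta/\kappa}\le\frac12$. We obtain
$S_2\le6\theta\kappa^{-1/2}\sigma+6\theta\eta\sqrt\tau\,\delta$, which proves \eqref{eq:error}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}

(i) Put $\ell=\tau-1\ge4m$. Identify $u\in\C^\tau$ with the polynomial $g(z)=\sum_a\overline{u_a}w_az^a$. In terms of the coefficients $g_a$, the Euclidean norm of $u$ becomes the Bombieri norm
$\norm g^2=\sum_a|g_a|^2/\binom\ell a$. Moreover $\langle u,\av(\zeta)\rangle=g(\zeta)(1+|\zeta|^2)^{-\ell/2}$, and $P_su=0$ whenever $\chi_s$ divides $g$. So every nonzero multiple $g$ of $\chi_s$ with $\deg g\le\ell$ gives
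\begin{equation}\label{eq:test}
\norm{P_s\av(\zeta)}_2^2\le1-\frac{|g(\zeta)|^2}{(1+|\zeta|^2)^\ell\,\norm g^2}.
\end{equation}
Regard $g$ as a binary form of degree $\ell$. By \eqref{eq:beta}, $\norm g$ is a fixed multiple of its $L^2$ norm on the unit sphere. Hence unitary changes of the two variables preserve the right side of \eqref{eq:test}, and they preserve the chordal distance. We may thus move $\zeta$ to $0$. Let $\lambda_1,\lambda_2,\ldots\in\C\cup\{\infty\}$ be the images of the at most $m$ roots of $\chi_s$, and put $S=\sum_l|\lambda_l|^{-2}$.

If $S\le\ell/8$, take $g(z)=\prod_l(1-z^2/\lambda_l^2)$, where a factor with $\lambda_l=\infty$ equals $1$. As a form of degree $\ell$, it vanishes at infinity to order at least $\ell-2m\ge m$, so it has all the required zeros. Its coefficient of $z^{2r}$ has modulus at most $S^r/r!$. For $r\le m$ we have $\binom\ell{2r}\ge(\ell/2)^{2r}/(2r)!$. Hence
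\begin{equation*}
\norm g^2-1\le\sum_{r=1}^m\binom{2r}r\Big(\frac{2S}\ell\Big)^{2r}\le\sum_{r\ge1}\Big(\frac{4S}\ell\Big)^{2r}\le\frac{4S}\ell.
\end{equation*}
Since $g(0)=1$, \eqref{eq:test} gives $\norm{P_s\av(\zeta)}_2^2\le4S/\ell$. For every value of $S$, the left side is therefore at most $\min\{1,8S/\ell\}$. Using $|\lambda_l|\ge\varrho(0,\lambda_l)$ and returning to the original coordinates, we get
\begin{equation*}
\sum_s\norm{P_s\av(\zeta)}_2^2\le\sum_\lambda\min\Big\{1,\frac8{\ell\,\varrho(\zeta,\lambda)^2}\Big\},
\end{equation*}
where $\lambda$ runs over the roots of $\chi_1\cdots\chi_n$. A chordal disc of radius $2^r\ell^{-1/2}$ is covered by $O(4^r)$ discs of radius $\ell^{-1/2}$. So the central disc and each dyadic annulus around $\zeta$ contribute $O(D)$. There are $O(\log\tau)$ annuli.

\medskip
(ii) We use the Montgomery--Vaughan inequality \cite{MV} in the following form. If points $\lambda_l$ on the unit circle are at arc distance at least $2\pi h$ from one another, then the Gram matrix of the vectors $\av(\lambda_l)$ has all eigenvalues in $[1-(\tau h)^{-1},\,1+(\tau h)^{-1}]$.

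With $h=2/\tau$, every nonexceptional slice satisfies
$P_s\preceq2\sum_{\chi_s(\lambda)=0}\av(\lambda)\av(\lambda)^*$.
Now divide the circle into $\tau$ equal half-open arcs, and color them alternately with two colors. The roots from all nonexceptional slices can be split into at most $2D$ classes, each using arcs of one color and at most one root per arc. With $h=1/\tau$, each class satisfies $\sum_\lambda\av(\lambda)\av(\lambda)^*\preceq2I$. Hence the nonexceptional projections sum to at most $8D\,I$. The exceptional ones sum to at most $E\,I$. \qed

\begin{thebibliography}{99}\small

\bibitem{ACMT} A.~Aldroubi, C.~Cabrelli, U.~Molter, and S.~Tang. Dynamical sampling. \emph{Appl. Comput. Harmon. Anal.}, 42:378--401, 2017.

\bibitem{ADK} A.~Aldroubi, J.~Davis, and I.~Krishtal. Dynamical sampling: time--space trade-off. \emph{Appl. Comput. Harmon. Anal.}, 34:495--503, 2013.

\bibitem{AK} A.~Aldroubi and I.~Krishtal. Krylov subspace methods in dynamical sampling. \emph{Sampl. Theory Signal Image Process.}, 15:9--20, 2016.

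\bibitem{Barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134:335--361, 1998.

\bibitem{BH} R.~Beinert and M.~Hasannasab. Phase retrieval and system identification in dynamical sampling via Prony's method. \emph{Adv. Comput. Math.}, 49:56, 2023.

\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.}, 17:1343--1415, 2008.

\bibitem{CHWY} H.~Cai, L.~Huang, T.~Wang, and J.~You. Robust spectral recovery for dynamical sampling. arXiv:2604.09477, 2026.

\bibitem{CGW} J.~Chen, W.~Gao, and K.~Wei. Exact matrix completion based on low rank Hankel structure in the Fourier domain. arXiv:1910.02576, 2019.

\bibitem{CC} Y.~Chen and Y.~Chi. Robust spectral compressed sensing via structured matrix completion. \emph{IEEE Trans. Inform. Theory}, 60:6576--6601, 2014.

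\bibitem{CHW} S.-Y.~Chung, L.~Huang, and Y.~Wang. Dynamics-aware sampling and recovery for tensor-valued dynamical systems. arXiv:2610.34621, 2026.

\bibitem{CR} R.~R.~Coifman and R.~Rochberg. Representation theorems for holomorphic and harmonic functions in $L^p$. \emph{Ast\'erisque}, 77:11--66, 1980.

\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Gong} L.~Gong. Identification and recovery of linear dynamics from partial trajectories. arXiv:2610.04455, 2026.

\bibitem{GK} V.~Guruswami and S.~Kopparty. Explicit subspace designs. \emph{Combinatorica}, 36:161--185, 2016.

\bibitem{KT} B.~S.~Kashin and V.~N.~Temlyakov. A remark on compressed sensing. \emph{Math. Notes}, 82:748--755, 2007.

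\bibitem{KKA} E.~Kernfeld, M.~Kilmer, and S.~Aeron. Tensor--tensor products with invertible linear transforms. \emph{Linear Algebra Appl.}, 485:545--570, 2015.

\bibitem{KM} M.~E.~Kilmer and C.~D.~Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.}, 435:641--658, 2011.

\bibitem{KMT} C.~K\"ummerle, M.~Maggioni, and S.~Tang. Learning transition operators from sparse space-time samples. arXiv:2212.00746, 2022.

\bibitem{LV} Y.~M.~Lu and M.~Vetterli. Spatial super-resolution of a diffusion field by temporal oversampling in sensor networks. In \emph{Proc. IEEE ICASSP}, pages 2249--2252, 2009.

\bibitem{MV} H.~L.~Montgomery and R.~C.~Vaughan. Hilbert's inequality. \emph{J. London Math. Soc. (2)}, 8:73--82, 1974.

\bibitem{Peller} V.~V.~Peller. \emph{Hankel Operators and Their Applications}. Springer, 2003.

\bibitem{RFP} B.~Recht, M.~Fazel, and P.~A.~Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.}, 52:471--501, 2010.

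\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61:1025--1045, 2008.

\bibitem{Sz} E.~Szemer\'edi. On sets of integers containing no $k$ elements in arithmetic progression. \emph{Acta Arith.}, 27:199--245, 1975.

\bibitem{TangS} S.~Tang. System identification in dynamical sampling. \emph{Adv. Comput. Math.}, 43:555--580, 2017.

\bibitem{TangU} S.~Tang. Universal spatiotemporal sampling sets for discrete spatially invariant evolution systems. arXiv:1702.05345, 2017.

\bibitem{WCH} Y.~Wang, H.~Cai, and L.~Huang. Three-dimensional signal processing: a new approach in dynamical sampling via tensor products. arXiv:2502.02684, 2025.

\bibitem{ZA} Z.~Zhang and S.~Aeron. Exact tensor completion using t-SVD. \emph{IEEE Trans. Signal Process.}, 65:1511--1526, 2017.

\end{thebibliography}

\end{document}
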